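# MINIMAX RATES FOR THE JUMP SIZE AT THE EDGE OF A CONNECTED PLATEAU

Claude

*Autonomous unpublished manuscript*

A regression function on a grid of $n$ pixels in $\Re^d$, $d\ge2$, takes one value on a plateau set and another value outside it. The plateau is a connected union of cubes from a partition into $m$ equal cubes. It may have holes, and its volume lies between $\eta$ and $1-\eta$. The jump is bounded, and the errors are i.i.d. with unknown law and bounded fourth moment. For $\eta$ below an explicit constant depending on $d$, we find the minimax rate for estimating the absolute jump size. The rate is $m^{1/3}n^{-1/2}$ if the cubes contain more than one pixel. If they are single pixels, it is $n^{-1/(4d+4)}$, and the smallest detectable jump has order $n^{-1/(4d+2)}$. The lower bounds rest on an example: a random set which is always connected, has finite range of dependence, and is $2d$-wise independent away from the border of the grid. The upper bounds hold for every $\eta$ and are attained in linear time.

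*AMS Subject Classification:* Primary 62G05; Secondary 62C20, 60K35.

*Key words and phrases:* Change-point, edge estimation, jump size, $k$-wise independence, lower bound, pixels, random set.

**1. Introduction.** This article asks how accurately the height of a jump can be determined when the region on which it occurs is only known to be connected. The setting is the edge model of Müller and Song (1994). Let $d\ge2$ and $n=N^d$, and identify the pixels with the sites of $\Lambda=\{1,\dots,N\}^d$. One observes

$$y_x=g(x)+\epsilon_x,\qquad g=c_11_B+c_21_{B^c},\qquad x\in\Lambda, \tag{1}$$

where $B$ is the "plateau set" and $\Delta=c_2-c_1$ is the jump size.

Müller and Song take $B$ to be a connected union of cubes from a partition into $m<n$ cubes, and they impose only moment conditions on the i.i.d. errors. Their condition for consistent estimation of $B$ is

$$m\log n/(n\Delta^2)\to0. \tag{2}$$

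They also estimate $\Delta$ and the error variance $\sigma^2$ from the fitted partition, in their (10) and (11), and suggest using these estimates to choose $m$. They give no rates for them. We ask how far below (2) the jump size can still be determined, and whether aggregation into cubes can be dispensed with.

The second question leads to an unusual rate. If $B$ could be any set of pixels, its indicator could be drawn i.i.d. and absorbed into the unknown error law, so no estimator would be uniformly consistent. Connectedness forbids an isolated pixel, which is a constraint on $2d+1$ sites. We show that this one constraint makes $|\Delta|$ estimable. We also show that, if the plateau may fill most of the domain, all other consequences of connectedness do not improve the rate.

Most work on model (1) concerns the edge itself and restricts its complexity; see Carlstein and Krishnamoorthy (1992), Korostelev and Tsybakov (1993) and, recently, Kim and Ohn (2026). Detection of a cluster under a known null law is treated by Arias-Castro, Candès and Durand (2011), and detection under nonparametric noise by Langovoy and Wittich (2011). Arias-Castro, Castro, Tánczos and Wang (2018) show that ignorance of the null law costs very little for intervals. For general connected sets we find a polynomial cost.

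Our rate for $m<n$ corresponds to the rate $m^{-1/6}$ for two-component mixtures (Heinrich and Kahn (1), Wu and Yang (2020)). The new point there is that connectedness does not help. Hall and Zhou (2003) identify nonparametric mixtures from repeated measurements, which are unavailable when $m=n$. We know of no earlier minimax rate for the jump size in that case.

Benjamini, Gurel-Gurevich and Peled (2012) showed that $k$-wise independent percolation on $\mathbb Z^d$ can be made to have, or to lack, an infinite cluster, for every $k$. We need the whole set to be connected and the dependence to have finite range. The largest possible order is then $2d$.

Section 2 states the rates and Section 3 describes estimators which attain them. Section 4 presents the random plateau. All proofs are in Section 5.

**2. Minimax Rates for the Jump Size.** Two sites are *neighbors* if they differ by a unit coordinate vector, and connectedness refers to this relation. Let $m^{1/d}$ be an integer dividing $N$, and partition $\Lambda$ into $m$ cubes of $k=n/m$ pixels each. Thus $k=1$ or $k\ge2^d$. Fix $0<\eta<1/2$, and consider all models (1) which satisfy the following.

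(A1) $B$ is a connected union of cubes, and $\eta<\#B/n<1-\eta$.

(A2) The errors are i.i.d. with $\mathrm E\epsilon_x=0$ and $\mathrm E\epsilon_x^4\le1$. Their law is otherwise unknown.

(A3) The levels $c_1,c_2$ are unknown, and $|\Delta|\le1$.

The sign of $\Delta$ is not identifiable when $B^c$ is also connected, so we estimate $|\Delta|$. With suprema over these models, and infima over all estimators $\tilde\Delta$ and tests $\varphi$, put

$$R_{n,m}=\inf_{\tilde\Delta}\sup\mathrm E\big|\tilde\Delta-|\Delta|\big|,\qquad 
\beta_{n,m}(t)=\inf_\varphi\Big\{\sup_{\Delta=0}\mathrm E\varphi+\sup_{|\Delta|\ge t}\mathrm E(1-\varphi)\Big\}.$$

Define

$$L=4d+8,\qquad V=(2L+1)^d,\qquad \eta_d=1/(eV).$$

Throughout, $c$ and $C$ denote positive constants which depend only on $d$ and $\eta$ and may change from line to line.

THEOREM 1. *Assume* (A1)–(A3) *with $m=n$ and $\eta<\eta_d$.*

(a) *For all large $n$,*
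$$c\,n^{-1/(4d+4)}\le R_{n,n}\le C\,n^{-1/(4d+4)}.$$

(b) *Let $0<t_n\le1$. Then $\beta_{n,n}(t_n)\to1$ if $t_nn^{1/(4d+2)}\to0$, and $\beta_{n,n}(t_n)\to0$ if $t_nn^{1/(4d+2)}\to\infty$.*

(c) *For all large $n$, every estimator of $\sigma^2$ has maximal mean absolute error at least $c\,n^{-1/(2d+2)}$.*

THEOREM 2. *Assume* (A1)–(A3) *with $m<n$ and $\eta<\eta_d$. For all $m\ge m_0(d,\eta)$,*
$$c\,m^{1/3}n^{-1/2}\le R_{n,m}\le C\,m^{1/3}n^{-1/2}.$$
*The lower bound holds even for Gaussian errors of known variance.*

The upper bounds in both theorems, including the second half of Theorem 1(b), hold for every $0<\eta<1/2$.

By Theorem 2, $|\Delta|$ can be estimated with vanishing relative error as soon as $m^{2/3}/(n\Delta^2)\to0$, which is polynomially weaker than (2). With only $2^d$ pixels per cube the rate is still $n^{-1/6}$. One further split of the cubes turns it into $n^{-1/12}$ in the plane and $n^{-1/16}$ in space. Thus the assumption that $B$ is anchored on cubes cannot be dropped without a polynomial loss, whatever estimator is used.

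The lower bounds have two restrictions. First, the least favorable plateaus have many small holes. We do not determine the rates for the smaller class in which $B^c$ must also be connected. Second, $\eta_d$ is small (about $3\cdot10^{-4}$ for $d=2$) and has not been optimized. Some restriction on $\eta$ is needed, at least in the plane, since we also prove

$$R_{n,n}=O(n^{-1/10})\qquad\text{if } d=2 \text{ and } \eta>(3-\sqrt5)/2. \tag{3}$$

**3. The Moment Estimators.** Neither estimator attempts to locate the edge, and for fixed $d$ both take $O(n)$ operations.

Let first $m=n$. Put $K=\{0,\pm e_1,\dots,\pm e_d\}$ and $\ell=\#K=2d+1$. Let $w_x=y_x-\bar y$ and $s^2=n^{-1}\sum w_x^2$. For each nonempty $T\subset K$ fix an element $t_T\in T$ and set

$$\hat M_T=\frac1n\sum_x\prod_{t\in T}w_{x+t},\qquad 
\hat M'_T=\frac1n\sum_x(w_{x+t_T}^2-s^2)\prod_{t\in T\setminus\{t_T\}}w_{x+t}.$$

In such sums $x+t$ is read modulo $N$.

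The first step estimates the midpoint of the two centered levels. Let $\hat D=\max_T|\hat M_T|$, attained at $\hat T$, and let $v_n=n^{-\ell/(2\ell+2)}$. If $\hat D\le v_n$, put $\hat\mu=0$. Otherwise let $\hat\mu$ be $\hat M'_{\hat T}/(2\hat M_{\hat T})$, truncated to $[-1,1]$.

The second step looks for the closest pair of levels $\hat\mu\pm r$ compatible with the moments $\hat M_T$. Call $r\in(0,1/2]$ *feasible* if

$$\frac1n\sum_x\prod_{t\in K}\{r+\tau_t(w_{x+t}-\hat\mu)\}\ge0\qquad\text{for all }\tau\in\{-1,1\}^K. \tag{4}$$

Let $\hat r$ be the infimum of the feasible values, or $1/2$ if there are none, and put $\tilde\Delta=2\hat r$. The absence of isolated pixels puts the true moments on the boundary of the moment space, and this is why $\hat r$ finds the true levels. Lindsay (1989) estimates the variance in a normal mixture by a similar boundary principle.

Now let $m<n$. For $i=2,3$ let $\hat H_i$ be the average of $\prod_{x\in S}w_x$ over all sets $S$ of $i$ distinct pixels in a common cube. Put $\omega=m^{1/3}n^{-1/2}$ and $\tilde H=\max(\hat H_2,\omega^2)$. Let $\tilde\mu$ be $\hat H_3/(2\tilde H)$, truncated at $\pm\tilde H^{1/2}/\eta$. The estimator is

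$$\tilde\Delta=2(\tilde H+\tilde\mu^2)^{1/2}. \tag{5}$$

**4. A Connected Plateau Resembling White Noise.** Distances are measured in the maximum norm. The *star* $K_x$ consists of $x$ and its neighbors in $\Lambda$. For $S\subset\Lambda$, let $j(S)$ be the number of coordinates $i$ such that $x_i\in\{1,N\}$ for some $x\in S$. Let $J(S)$ be the number of $i$ such that $x_i\le3$ or $x_i\ge N-2$ for some $x\in S$. Note that $\#K_x=2d+1-j(\{x\})$, and that two distinct stars share at most two sites.

THEOREM 3. *Let $d\ge2$, $N\ge4d+4$, $0<q\le\eta_d$ and $p=1-q$. There is a random set $W\subset\Lambda$ with the following properties.*

(a) *$\Lambda\setminus W$ is connected with probability one.*

(b) *If $U$ and $U'$ are at distance greater than $L$, then $W\cap U$ and $W\cap U'$ are independent.*

(c) *Put $u(S)=\mathrm E\prod_{x\in S}(1_W(x)-q)$. If $1\le\#S\le2(d-J(S))+1$, then $u(S)=0$, unless $S$ is a star with $2d+1$ sites, in which case $u(S)=pq^{2d}$.*

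In particular, every site belongs to $W$ with probability $q$. Away from the border, any $2d+1$ sites are independent unless they form a star. This exception cannot be removed, because independence on a star would give an isolated pixel positive probability. For Theorem 1(a) it matters that stars are the only exception of this size.

We construct $W$ by prescribing the probabilities $P(S\subset W)$. Call $A\subset\Lambda$ *closed* if no star has exactly one site outside $A$. Intersections of closed sets are closed. Hence every $S$ has a smallest closed superset $\bar S$, obtained by repeatedly completing stars which lack one site.

The *pieces* of a set are its components when sites at distance at most 2 are joined. A star meets at most one piece, so a set is closed if and only if its pieces are closed. Put

$$\operatorname{rk}(A)=\#A-\#\{x:K_x\subset A\}.$$

Call $A$ *admissible* if it is closed and each piece $G$ contains at most one star and satisfies

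$$\operatorname{rk}(G)\le2(d-j(G))+1. \tag{6}$$

The law of $W$ is defined by $P(S\subset W)=\rho(S)$, where

$$\rho(S)=\begin{cases}q^{\operatorname{rk}(\bar S)}&\text{if $\bar S$ is admissible},\\ 0&\text{otherwise}.\end{cases} \tag{7}$$

The method of prescribing all correlations and checking positivity at low density is that of Shearer (1985), Ambartzumian and Sukiasian (1991) and Kuna, Lebowitz and Speer (2007). Our induction follows the proof of the Lovász local lemma. Simply forbidding the $2d$ neighbors of a site to lie in $W$ together would destroy $2d$-wise independence. The closure in (7) instead forces the enclosed site into $W$.

**5. Proofs of the Theorems.** We begin with Theorem 3. The pieces of an admissible set have at most $2d+2$ sites, hence diameter at most $4d+2$. The stars contained in an admissible set are pairwise disjoint.

LEMMA 5.1. (i) *If $A'$ is admissible and $A\subsetneq A'$ is closed, then $A$ is admissible and $\operatorname{rk}(A)\le\operatorname{rk}(A')-1$.*

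(ii) *If $A$ is admissible and $S_1,S_2$ are at distance greater than $L$, then*
$$\rho(A\cup S_1\cup S_2)\,\rho(A)=\rho(A\cup S_1)\,\rho(A\cup S_2).$$

PROOF. (i) Suppose that $t$ of the stars in $A'$ are not contained in $A$. Each has at least two sites outside $A$, so $\#A'-\#A\ge\max(1,2t)\ge t+1$. This is the rank inequality. Each piece $G$ of $A$ lies in a piece $G'$ of $A'$. The same argument gives $\operatorname{rk}(G)\le\operatorname{rk}(G')$, and $j(G)\le j(G')$. Hence $A$ is admissible.

(ii) Let $A_i$ be the closure of $A\cup S_i$. If $A_1$ or $A_2$ is not admissible, both sides vanish by (i). Otherwise the stars completed in forming $A_i$ are disjoint, so each of them had exactly one site outside $A\cup S_i$ from the start. Since $A$ is closed, each of them meets $S_i$. Thus $A_i\setminus A$ lies within distance 2 of $S_i$, and $A_1\setminus A$ and $A_2\setminus A$ are at distance greater than $4d+4$.

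No piece of $A_1\cup A_2$ meets both of these sets. Indeed, a chain starting in $A_1\setminus A$ stays in one piece of $A_1$ until it first enters $A_2\setminus A$, and it would do so within distance $4d+4$ of its start. Every piece of $A_1\cup A_2$ is therefore a piece of $A_1$ or of $A_2$. So $A_1\cup A_2$ is admissible, and it is the closure of $A\cup S_1\cup S_2$. Each of its stars lies in $A_1$ or $A_2$, and $A_1\cap A_2=A$. This gives $\operatorname{rk}(A_1\cup A_2)+\operatorname{rk}(A)=\operatorname{rk}(A_1)+\operatorname{rk}(A_2)$. ∎

LEMMA 5.2. *There is a random admissible set $W$ with $P(S\subset W)=\rho(S)$ for all $S\subset\Lambda$.*

PROOF. Define
$$Z(A,U)=\sum_{S\subset U}(-1)^{\#S}\rho(A\cup S).$$
Then $Z(A,U)=Z(\bar A,U)$. This quantity vanishes if $\bar A$ is not admissible, by Lemma 5.1(i). It also vanishes if $\bar A$ meets $U$, because the terms cancel in pairs. For $x\notin U$,

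$$Z(A,U\cup\{x\})=Z(A,U)-Z(A\cup\{x\},U). \tag{8}$$

We show by induction on $\#U$ that, for admissible $A$ disjoint from $U$ and $x\notin A\cup U$,

$$0\le Z(A\cup\{x\},U)\le Z(A,U)/V. \tag{9}$$

Assume (9) for all proper subsets of $U$. By (8), for every admissible $A$ disjoint from $U$ and every $U'\subset U$,

$$(1-1/V)^{\#(U\setminus U')}Z(A,U')\le Z(A,U)\le Z(A,U'). \tag{10}$$

Taking $U'=\emptyset$ shows that $Z(A,U)>0$.

Let $A'$ be the closure of $A\cup\{x\}$. If $A'$ is not admissible or meets $U$, the middle term of (9) is zero. Otherwise let $U'$ consist of the sites of $U$ at distance greater than $L$ from $x$, so that $\#(U\setminus U')\le V-1$. Lemma 5.1 and (10) give

$$0<Z(A',U)\le Z(A',U')=\frac{\rho(A')}{\rho(A)}Z(A,U')\le q(1-1/V)^{-(V-1)}Z(A,U)\le eq\,Z(A,U).$$

Since $eq\le1/V$, this proves (9).

Now put $P(W=A)=Z(A,\Lambda\setminus A)$. These numbers are nonnegative, and they vanish unless $A$ is admissible. By Möbius inversion their sum over $A\supset S$ is $\rho(S)$. Their total is $\rho(\emptyset)=1$. ∎

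LEMMA 5.3. *If $A$ is admissible, then $\Lambda\setminus A$ is connected.*

PROOF. Consider first a single piece $G$, and put $j=j(G)$. Let $Q$ be the smallest box containing $G$. Its sides have fewer than $N$ sites. Thus $\Lambda\setminus Q$ is a union of full coordinate slices in all $d\ge2$ directions, and is connected. If $\Lambda\setminus G$ is disconnected, it therefore has a component $\Omega\subset Q$. Since $G$ is closed, $\Omega$ is not a single site. We may suppose that it meets two slices $\{x_1=a\}$ and $\{x_1=a+1\}$.

Call a direction $v=\pm e_i$ *open* if $\Omega+v\subset\Lambda$. At least $2d-j$ directions are open, and at least $2d-2-j$ of these are orthogonal to $e_1$. For each open $v$ orthogonal to $e_1$ and each of the two slices, take a site $x$ of $\Omega$ in that slice which is extreme in direction $v$. For each open $v=\pm e_1$, take a site $x$ extreme in all of $\Omega$. The resulting sites $x+v$ are distinct and lie in $G$. Their number is at least
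$$(2d-j)+(2d-2-j)\ge2(d-j)+2.$$
Each has a neighbor outside $G$, so each is counted by $\operatorname{rk}(G)$. This contradicts (6).

For general $A$ we use a cycle space argument as in Timár (2013). Suppose that $x$ and $x'$ lie in different components of $\Lambda\setminus A$, and let $\Omega$ be the component of $x$. For a piece $G$, let $E_G$ be the set of lattice edges from $\Omega$ to $G$. These sets partition the edges leaving $\Omega$.

A unit square meets at most one piece, so it contains an even number of edges of each $E_G$. The same holds for every closed path, since it is a sum of unit squares modulo 2. A given path from $x$ to $x'$ uses an odd number of edges of some $E_G$. Hence every such path does, and $G$ alone separates $x$ from $x'$. This was excluded above. ∎

LEMMA 5.4. *If $\#S\le2(d-J(S))+1$, then $\rho(S)=q^{\#S}$, unless $S$ is a star with $2d+1$ sites, in which case $\rho(S)=q^{2d}$.*

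PROOF. Write $J=J(S)$. A star centered within distance 2 of $S$ has at least $2d+1-J$ sites. If every star has at least two sites outside $S$, then $S$ is admissible with rank $\#S$.

Otherwise some star $K_x$ has at most one site outside $S$. Put $A=S\cup K_x$. Then $A$ lies within distance 1 of $S$, so $j(A)\le J$, and
$$\#(A\setminus K_x)\le\#S-(2d-J)\le1-J.$$
Any other star which meets $A$ has at most $3-J$ sites in $A$, hence at least $2d-2\ge2$ sites outside. Thus $A=\bar S$ contains exactly one star. As $\operatorname{rk}(A)=\#A-1\le\#S$, it is admissible.

If $K_x\not\subset S$, the rank equals $\#S$. If $K_x\subset S$, then $2d+1-J\le\#S\le2d+1-2J$. This forces $J=0$ and $S=K_x$, and the rank is $2d$. ∎

PROOF OF THEOREM 3. Lemmas 5.2 and 5.3 give (a). Lemma 5.1(ii) with $A=\emptyset$ gives (b). For (c), expand $u(S)=\sum_{S'\subset S}(-q)^{\#(S\setminus S')}\rho(S')$ and apply Lemma 5.4 to each $S'$. ∎

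We turn to the lower bounds. Let $f_B$ and $f_W$ be positive densities. Draw $W$ as in Theorem 3, and then independent observations with density $f_W$ on $W$ and $f_B$ on $B=\Lambda\setminus W$. Let $P$ be the law of the observations, and put

$$f_0=pf_B+qf_W,\qquad h=(f_W-f_B)/f_0,\qquad h_S=\prod_{x\in S}h(y_x).$$

Let $P_0$ be the law of i.i.d. observations with density $f_0$. Let $i(x)$ be the number of coordinates of $x$ lying in $[2dL+4,\,N-2dL-3]$. At most $CN^i$ sites have $i(x)=i$.

LEMMA 5.5. (i) *If $\kappa=\int h^2f_0\le c$, then*
$$\log\{1+\chi^2(P,P_0)\}\le C\Big(N^d\kappa^{2d+1}+\sum_{i=0}^dN^i\kappa^{2i+2}\Big). \tag{11}$$

(ii) *If $\|h\|_\infty\le c$ and $x\notin U$, then the conditional density of $y_x$ given $(y_z)_{z\in U}$, divided by $f_0(y_x)$, equals*
$$1+1_{\{i(x)=d\}}\,pq^{2d}\sum_{z:\ x\in K_z\subset U\cup\{x\}}h_{K_z}+O\big(\|h\|_\infty^{2i(x)+2}\big), \tag{12}$$
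*uniformly in $N$, $x$, $U$ and the observations.*

PROOF. Call a nonempty set *linked* if it is connected when sites at distance at most $L$ are joined. At most $C^s$ linked sets of size $s$ contain a given site. We have $|u|\le1$, and by Theorem 3(b), $u(S)$ factorizes over the maximal linked subsets of $S$.

A linked set $T\ni x$ with $\#T\le2i(x)+1$ lies within distance $2dL$ of $x$, so $J(T)\le d-i(x)$. By Theorem 3(c), such a set satisfies

$$u(T)=pq^{2d}\ \text{ if $i(x)=d$ and $T$ is a star},\qquad u(T)=0\ \text{ otherwise}. \tag{13}$$

The likelihood ratio of $(y_x)_{x\in U}$ with respect to $P_0$ is

$$F(U)=\mathrm E_W\prod_{x\in U}\{1+(1_W(x)-q)h(y_x)\}=\sum_{S\subset U}u(S)h_S. \tag{14}$$

Since $\int hf_0=0$, the $h_S$ are orthogonal under $P_0$. Therefore
$$1+\chi^2(P,P_0)=\sum_Su(S)^2\kappa^{\#S}\le\prod_{T\text{ linked}}\{1+u(T)^2\kappa^{\#T}\}.$$
Take logarithms, sum over a site $x\in T$ and use (13). The sets with $\#T\ge2i(x)+2$ give a geometric series, and (11) follows.

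For (ii), let $T^+$ be the set of sites within distance $L$ of $T$. Splitting off the maximal linked subset containing $x$ in (14) gives
$$\frac{F(U\cup\{x\})}{F(U)}=1+\sum_Tu(T)\,h_T\,\frac{F(U\setminus T^+)}{F(U)},$$
where the sum is over linked $T$ with $x\in T\subset U\cup\{x\}$. Every factor in the product in (14) is within $\|h\|_\infty$ of 1, and $\#T^+\le V\#T$. Hence the last ratio lies between $(1+\|h\|_\infty)^{-V\#T}$ and $(1-\|h\|_\infty)^{-V\#T}$.

The sets with $\#T\ge2i(x)+2$ thus contribute $O(\|h\|_\infty^{2i(x)+2})$. By (13), only the stars in (12) remain, and for them the ratio is $1+O(\|h\|_\infty)$. ∎

PROOF OF THE LOWER BOUNDS. Fix $q=\eta_d$ and $q'=(\eta+\eta_d)/2$, and let $p=1-q$, $p'=1-q'$. Primes refer to the construction with $q'$.

By Theorem 3, $\#W/\#\Lambda$ has mean $q$ and variance $O(1/\#\Lambda)$. So $B=\Lambda\setminus W$ meets the volume condition in (A1) with probability tending to one, and likewise for $q'$. Conditioning on this event changes the law of the data by $o(1)$ in total variation.

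We use Le Cam's bound. If two mixtures of models have total variation distance at most $1/2$, and a parameter is constant on each with values $\vartheta$ and $\vartheta'$, then its minimax mean absolute error is at least $|\vartheta-\vartheta'|/4$.

*Theorem 1(a) and (c).* Let $\Delta=\alpha n^{-1/(4d+4)}$ with a small constant $\alpha\in(0,1)$. Define $\Delta'$ by

$$p'q'^{\,2d}\Delta'^{\,2d+1}=pq^{2d}\Delta^{2d+1}. \tag{15}$$

Then $\Delta'/\Delta$ is a constant greater than 1. Let $\nu$ put masses $p$ and $q$ at $-q\Delta$ and $p\Delta$, and define $\nu'$ correspondingly. Both have mean zero. Let $\phi$ be the centered logistic density scaled to have fourth moment $1/2$.

In the first mixture take $c_1=-q\Delta$, $c_2=p\Delta$ and error density $\phi*\nu'$. In the second take $c_1=-q'\Delta'$, $c_2=p'\Delta'$ and error density $\phi*\nu$. Conditions (A2) and (A3) hold for large $n$. Both mixtures have the same marginal density $f_0=\phi*\nu*\nu'$.

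The first two derivatives of $\phi$ are bounded by $C\phi$. So, with a bounded score function $\psi$, we have $\phi(y-t)=\phi(y)\{1+t\psi(y)+O(t^2)\}$ uniformly in $y$ and $|t|\le1$. It follows that, uniformly,
$$h=\Delta\psi+O(\Delta^2),\qquad h'=\Delta'\psi+O(\Delta^2).$$

By (15), the star terms in (12) for the two mixtures agree up to $O(\Delta^{2d+2})$. The two expressions (12) therefore differ by $O(\Delta^{2i(x)+2})$, and both exceed $1/2$. Order the sites, apply the chain rule for the Kullback–Leibler divergence, and bound each conditional divergence by the $\chi^2$ divergence. This yields

$$\mathrm{KL}(P,P')\le C\sum_{i=0}^dN^i\Delta^{4i+4}=C\sum_{i=0}^d\alpha^{4i+4}N^{(i-d)/(d+1)}\le C\alpha^4. \tag{16}$$

For small $\alpha$, Pinsker's inequality and Le Cam's bound prove the lower bound in (a).

The two error variances differ by $p'q'\Delta'^2-pq\Delta^2$. By (15),
$$\frac{p'q'\Delta'^2}{pq\Delta^2}=\Big(\frac{p'q}{pq'}\Big)^{(2d-1)/(2d+1)}>1.$$
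The difference is thus a positive constant times $\Delta^2$, which proves (c).

*Theorem 1(b).* Take $\Delta=t_n=o(n^{-1/(4d+2)})$, levels $-q\Delta$ and $p\Delta$, and error density $\phi$. Then $P_0$ is a null model with error density $\phi*\nu$, and $\kappa=O(t_n^2)$. The first term in (11) tends to zero by assumption. The sum tends to zero by the computation in (16). Hence the total variation distance between $P$ and $P_0$ tends to zero, and $\beta_{n,n}(t_n)\to1$.

*Theorem 2.* Take $\mathcal N(0,1/2)$ errors. The cube means multiplied by $(2k)^{1/2}$ are sufficient and have unit variance. Apply Theorem 3 on the lattice of cubes, whose side is $m^{1/d}$. Use centered levels as above, with standardized jumps $\theta=(2k)^{1/2}\Delta=\alpha m^{-1/6}$ and $\theta'$, where $p'q'\theta'^2=pq\theta^2$.

Here $\kappa\le(e^{\theta^2}-1)/p=O(m^{-1/3})$. The right side of (11), with $m^{1/d}$ in place of $N$, tends to zero because $d\ge2$. The same is true for the second mixture. It remains to compare $m$ i.i.d. observations from $f_0$ with $m$ from $f_0'$.

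These are normal location mixtures whose mixing laws are centered, have equal variances, and are supported in $[-C\theta,C\theta]$. We use the standard moment comparison (see Wu and Yang (2020)). Let $a_j,a_j'$ be the moments of the mixing laws and $\gamma$ the standard normal density. Jensen's inequality gives $f_0'\ge\gamma/2$ for large $m$, and the Hermite expansion gives
$$\int\frac{(f_0-f_0')^2}{f_0'}\le2\sum_{j\ge3}\frac{(a_j-a_j')^2}{j!}\le C\theta^6.$$
The Kullback–Leibler divergence of the two products is at most $C\alpha^6$. Fix a small $\alpha$. Since $\Delta'-\Delta$ is a positive constant times $k^{-1/2}m^{-1/6}=m^{1/3}n^{-1/2}$, Le Cam's bound completes the proof. ∎

For the upper bounds, let $\eta\in(0,1/2)$ be arbitrary. The estimators are invariant under shifts of the data, so we assume $\sum_xg(x)=0$. With $\mu=(c_1+c_2)/2$ and $H_2=-c_1c_2$ we then have

$$\eta|\Delta|\le|c_1|,|c_2|\le|\Delta|,\qquad|\mu|\le|\Delta|/2,\qquad g^2=2\mu g+H_2. \tag{17}$$

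Put $M_T=n^{-1}\sum_x\prod_{t\in T}g(x+t)$. With maxima over nonempty $T\subset K$, let
$$D=\max_T|M_T|,\qquad\delta=\max_T\max\{|\hat M_T-M_T|,\ |\hat M_T'-2\mu M_T|\}.$$

LEMMA 5.6. *Let $m=n$ be large, and let $\tilde\Delta=2\hat r$. Then*

(i) $\mathrm E\min(1,\delta)\le Cn^{-1/2}$;

(ii) $D\ge(\eta|\Delta|/2)^\ell$;

(iii) $\big|\tilde\Delta-|\Delta|\big|\le2|\hat\mu-\mu|+6\delta^{1/\ell}$.

PROOF. (i) Consider the averages over $x$ of $\prod_{t\in T}y_{x+t}$, and of the same products with one factor squared. By (A2) the summands have bounded second moments, and each is independent of all but a bounded number of the others. So these averages have bounded means and variances $O(1/n)$.

The statistics $\hat M_T$ and $\hat M_T'$ are fixed polynomials in these averages. Replacing each average by its mean replaces $\bar y$ by 0 and $s^2$ by $\sigma^2+H_2$. By (17), it turns $\hat M_T$ into $M_T$ and $\hat M_T'$ into $2\mu M_T$. Polynomials are Lipschitz on bounded sets, and (i) follows.

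(ii) For $z\in\Re^K$ put
$$\Pi(z)=\frac1n\sum_x\prod_{t\in K}\{g(x+t)-z_t\}=\sum_{T\subset K}M_T\prod_{t\notin T}(-z_t),\qquad M_\emptyset=1.$$
Let $z_0^*=c_2$ and $z_t^*=c_1$ for $t\ne0$. A nonzero summand at $z^*$ would require $x\in B$ with no neighbor in $B$. Since $B$ is connected and $\#B\ge2$, we get $\Pi(z^*)=0$. Isolating the term $T=\emptyset$ gives $|c_2||c_1|^{2d}\le2^\ell D$, and (17) gives (ii).

(iii) Define $\hat\Pi$ like $\Pi$, with $w$ in place of $g$. Put $\varepsilon=3\delta^{1/\ell}$ and $b=|\hat\mu-\mu|$. Then

$$|\hat\Pi(z)-\Pi(z)|\le3^\ell\delta=\varepsilon^\ell\qquad\text{for }z\in[-2,2]^K. \tag{18}$$

Suppose that $r\in(0,1/2]$ and $r\ge|\Delta|/2+b+\varepsilon$. With $g$ in place of $w$, every factor in (4) is at least $\varepsilon$. By (18), $r$ is feasible. Hence $\hat r\le|\Delta|/2+b+\varepsilon$.

Conversely, let $r$ be feasible, and let $\pi_\tau$ be the left side of (4) divided by $(2r)^\ell$. Summing over one sign at a time shows that the $\pi_\tau$ are probabilities and that
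$$\hat\Pi(z)=\sum_\tau\pi_\tau\prod_{t\in K}(\hat\mu+\tau_tr-z_t).$$
If $r<|\Delta|/2-b-\varepsilon$, both points $\hat\mu\pm r$ lie between $c_1$ and $c_2$, at distance greater than $\varepsilon$ from each. At $z=z^*$ all the products then have the same sign and modulus greater than $\varepsilon^\ell$. This contradicts (18), because $\Pi(z^*)=0$. So $\hat r\ge|\Delta|/2-b-\varepsilon$, which also holds when no $r$ is feasible. ∎

PROOF OF THE UPPER BOUNDS. *Theorem 1.* If $\hat D\le v_n$, Lemma 5.6(ii) gives $|\hat\mu-\mu|\le|\Delta|/2\le\eta^{-1}(v_n+\delta)^{1/\ell}$. If $\hat D>v_n$, then $|\hat M'_{\hat T}-2\mu\hat M_{\hat T}|\le2\delta$ gives $|\hat\mu-\mu|\le\delta/v_n$. Thus
$$\big|\tilde\Delta-|\Delta|\big|\le C\big(v_n^{1/\ell}+\delta/v_n+\delta^{1/\ell}\big).$$
The loss is at most 1, so $\delta$ may be replaced by $\min(1,\delta)$. By Lemma 5.6(i), the risk is at most $Cn^{-1/(2\ell+2)}$. This proves (a).

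For (b), reject when $\hat D>\frac12(\eta t_n/2)^\ell$. Under the null hypothesis $D=0$. By Lemma 5.6 and Markov's inequality, both error probabilities are at most $Cn^{-1/2}t_n^{-\ell}\to0$.

*Theorem 2.* Let $Y_i$ be the average of $\prod_{x\in S}y_x$ over sets of $i$ pixels in a common cube. Then
$$\hat H_2=Y_2-Y_1^2,\qquad\hat H_3=Y_3-3Y_1Y_2+2Y_1^3.$$
By (17), the means of $Y_1,Y_2,Y_3$ are $0$, $H_2$ and $H_3=2\mu H_2$. Expanding in products of distinct errors gives
$$\operatorname{Var}Y_i\le\frac Cm\sum_{j=1}^i\Delta^{2(i-j)}k^{-j}\le\frac Cn\big(|\Delta|+k^{-1/2}\big)^{2i-2}.$$
Also $\mathrm EY_1^4\le Cn^{-2}$.

Put $\delta_i=|\hat H_i-H_i|$ and $\Delta_*=\max(|\Delta|,\omega)$. Since $n^{-1/2}\le\omega\le k^{-1/2}$ and $\omega^3=n^{-1/2}k^{-1}$, we obtain

$$\mathrm E\delta_i\le Cn^{-1/2}\big(|\Delta|+k^{-1/2}\big)^{i-1}\le C\omega\Delta_*^{i-1},\qquad i=2,3. \tag{19}$$

We have $|\tilde H-H_2|\le\delta_2+\omega^2$ and $\tilde H^{1/2}+H_2^{1/2}\ge\eta\Delta_*$. Therefore $\mathrm E|\tilde H^{1/2}-H_2^{1/2}|\le C\omega$.

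If $\tilde H\ge H_2/4$, then $\mu$ lies in the truncation interval and $\tilde H\ge\eta^2\Delta_*^2/4$, so
$$|\tilde\mu-\mu|\le C\{\delta_3+\Delta_*(\delta_2+\omega^2)\}/\Delta_*^2.$$
If $\tilde H<H_2/4$, then $\Delta_*=|\Delta|$ and $\delta_2\ge c\Delta_*^2$, so $|\tilde\mu-\mu|\le C\Delta_*\le C\delta_2/\Delta_*$. By (19), $\mathrm E|\tilde\mu-\mu|\le C\omega$. As $|\Delta|=2(H_2+\mu^2)^{1/2}$, the triangle inequality shows that (5) has risk at most $C\omega$. ∎

PROOF OF (3). Let $d=2$ and $\lambda=\#B/n$. By Euler's formula, the number of sites of $B$, minus the number of neighboring pairs in $B$, plus the number of $2\times2$ blocks in $B$, is at most 1. Counting modulo $N$ changes this by $O(N)$. For $\Delta\ne0$, substitute $1_B=\lambda-g/\Delta$ and expand. This gives
$$\lambda-2\lambda^2+\lambda^4\le C\Delta^{-4}\max_T|M_T|+C/N,$$
where $T$ now ranges over the nonempty subsets of $\{0,1\}^2$.

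The left side equals $\lambda(1-\lambda)(1-\lambda-\lambda^2)$, which is at least $c$ when $\eta>(3-\sqrt5)/2$. Hence $\max_T|M_T|\ge c\Delta^4$ for large $n$. Define $\hat\mu$ from these sets $T$, with $v_n=n^{-2/5}$, and include them in the definition of $\delta$. Parts (i) and (iii) of Lemma 5.6 are unaffected. The argument for Theorem 1(a) bounds the loss by $C\{(v_n+\delta)^{1/4}+\delta/v_n+\delta^{1/5}\}$, and the risk is $O(n^{-1/10})$. ∎
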